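# An Accuracy Trichotomy for Large-Signal Order Reduction of Two-Time-Scale Systems with Coupled Modes, with Application to Microgrids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Microgrid (MG) models are simplified by discarding fast states, in the expectation that a small time-scale ratio ε makes the error small and that a poor model can be repaired by keeping more states. This paper determines when that expectation is right in the presence of control inputs. We consider smooth singularly perturbed systems with a stable boundary layer, started at a stable, controllable operating point whose modes satisfy a second-order coupling condition. The reduced-order model (ROM) alone selects one of three cases. If it is contracting, its error is O(ε) for all time, for inputs of bounded rate on compact operating regions. If it is neutral, it stays accurate for a time of order at least 1/ε. If it is expanding, then *every* model with fewer states than the original system, whose state depends continuously on the input, makes an error of a size independent of ε within time O(log(1/ε)) for some bounded smooth input. This order of time is sharp, and the neutral case is destroyed by arbitrarily C¹-small perturbations. A class of droop-controlled MGs with line dynamics is shown to be expanding. For these MGs, a model that omits even one state can be made to miscount pole slips by any prescribed amount, however fast the lines are.

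## I. Introduction

Microgrids (MGs) combine slow power-sharing controllers with fast electromagnetic dynamics, and higher control levels keep changing their set points. Their detailed models are large and stiff. Singular perturbation theory (SPT) replaces such a model by a reduced-order model (ROM) for the slow states and a boundary layer model (BLM) for the fast ones [1]–[3]. The practical question is how many states are needed to predict the response to large commands over a long time.

Existing guarantees are sufficient conditions. The classical infinite-interval theorem assumes a stable equilibrium of the ROM [3], [4]. In [5], input-to-state stability (ISS) of the ROM was transferred to the original system in a practical form, without an estimate of the error. All-time error bounds were obtained for contracting ROMs in [6], and with explicit constants and disturbances in [7]. Recent studies of inverter networks give validity certificates for phasor models [8] and modular reductions with accuracy guarantees [9].

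Ma, Wang, Yuan and Hong [10] aimed at a large-signal result without contraction. Their Theorem 1 asserts an all-time O(ε) error when the ROM is ISS, the unforced ROM is exponentially stable, and the BLM is uniformly globally asymptotically stable. When their checks fail, their algorithm selects the slow states again. The accuracy assertion does not hold as stated (Section IV-A), for a reason akin to the failure of entrainment in [11]. This leaves two questions. What does govern accuracy? When the ROM fails, can *any* smaller model succeed?

Known obstructions do not settle the second question. Unstable systems need not have countable abstractions [12]. The Borsuk–Ulam theorem gives lower bounds for continuous encodings [13], [14]. Applied directly here, it gives a bound that vanishes with ε, since the influence of the fast states does.

This paper proves a lower bound that does not vanish with ε and identifies when it holds. Under Assumptions 1–3 below, the contributions are as follows.

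- The best prediction horizon of a lower-order model is infinite, at least of order 1/ε, or exactly of order log(1/ε), according to whether the ROM is contracting, neutral or expanding. In the last case, keeping all but one of the states improves the horizon of the ROM by at most a constant factor.
- Every neutral ROM is a C¹-limit of expanding ones, and expansion is robust. Outside this borderline case, either the ROM is accurate for all time or no lower-order model is.
- The assumptions are verified for the droop-controlled MGs of Section II, with any connected topology. For small ε, no lower-order model predicts their pole slips correctly for all commands in a fixed bounded class.

The estimates of the ROM error use standard arguments, and the contracting case is close to [6], [7]. The main new result is the lower bound.

Section II presents the MG model, Section III the general theory, and Section IV the case studies. Section V concludes.

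## II. Large-Signal Modeling of Droop-Controlled MGs

We use the frequency-droop network of [15] with dynamic, lossy lines as in [2]. Buses $1,\dots,n$ carry inverters, and bus $0$ is the main grid, with $\theta_0=0$.

### A. Lines and Droop Controllers

In the synchronous frame, bus $k$ has voltage $\mathsf v_k=V_k(\cos\theta_k,\sin\theta_k)^T$ with constant $V_k>0$. The current $i_l\in\mathbb R^2$ in a line $l$ from $k$ to $k'$ and the inverter angles satisfy

$$
\varepsilon X_l\frac{di_l}{dt}=-(R_lI+X_lJ)i_l+\mathsf v_k-\mathsf v_{k'},\qquad
\dot\theta_k=\gamma_k\Big(P_k^\circ+u_k-\mathsf v_k^T\sum_l b_{kl}i_l\Big). \tag{1}
$$

Here $J$ is the rotation by $\pi/2$, $(b_{kl})$ is the incidence matrix, $\gamma_k>0$ is the droop gain, $u_k$ is the power command, and $\varepsilon$ is the reciprocal of the nominal angular frequency.

### B. Quasi-Steady-State Model

Let $\theta_{kk'}=\theta_k-\theta_{k'}$, $\varphi_l=\arctan(X_l/R_l)$, $a_l=V_kV_{k'}/\sqrt{R_l^2+X_l^2}$ and $\Gamma=\operatorname{diag}(\gamma_k)$. Setting $\varepsilon=0$ gives

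$$
\dot\theta=\Gamma\big(P^\circ+u-P(\theta)\big),\qquad
P_k(\theta)=\text{const}-\sum_{l=\{k,k'\}}a_l\cos(\theta_{kk'}+\varphi_l). \tag{2}
$$

We impose the following *network conditions*.

- There are $n\ge2$ inverters. They form a connected simple graph, and a single tie line joins bus 1 to bus 0.
- All $R_l,X_l$ are positive, and the ratios $R_l/X_l$ are distinct.
- $P^\circ=P(\theta^\circ)$, where $0<\varphi_l\pm\theta^\circ_{kk'}<\pi/2$ on every line.

## III. Accuracy Limits of Large-Signal Order Reduction

### A. Reduced Models and Prediction Horizons

Consider

$$
\dot x=f(x,z,u,\varepsilon),\qquad \varepsilon\dot z=g(x,z,u,\varepsilon), \tag{3}
$$

where $x\in\mathbb R^n$, $z\in\mathbb R^m$, $m\ge1$, and $u$ lies in an open convex set $U\subset\mathbb R^p$ containing $0$. Write $w=(x,z)$ and $N=n+m$. Let $h$ solve $g(x,h(x,u),u,0)=0$, and put $y=z-h(x,u)$. The ROM is

$$
\dot{\hat x}=f_0(\hat x,u):=f(\hat x,h(\hat x,u),u,0). \tag{4}
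$$

The transition matrix of its variational equation is denoted by $\Phi(t,s)$. Throughout, $c$ and $C$ are positive constants independent of $\varepsilon$, whose values may change.

*Definition 1 (Type of the ROM):* A *loop* is a trajectory from $0$ to $0$ under a measurable input with values in a compact subset of $U$. Its *monodromy* is its total transition matrix. Let $\mathcal S$ be the semigroup of monodromies of loops of (4), and let $\mathcal R$ be the set of points on these loops. The ROM is

- *contracting* if, for each compact $Z\subset\mathcal R\times U$, a bound $\|\Phi(t,s)\|\le Ce^{-c(t-s)}$ holds along all trajectories in $Z$;
- *expanding* if $\mathcal S$ is unbounded;
- *neutral* otherwise.

For a globally controllable ROM, $\mathcal R=\mathbb R^n$.

*Definition 2 (Models and horizons):* An *envelope* consists of a compact set $Z\subset\mathcal R\times U$ and a number $\mu$. An *experiment* is a smooth input with $u(0)=0$ and $|\dot u|\le\mu$ for which the solution of (3) from $w(0)=0$ keeps $(x,u)$ in $Z$.

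A *model of order $\nu$* on $[0,T]$ assigns to each experiment on $[0,t]$, $t\le T$, a state $\zeta(t)\in\mathbb R^\nu$ and a prediction $\tilde x(t)$, such that:

1. $\zeta(t)$ depends continuously on the input, in the $C^\infty$ topology;
2. two experiments with the same state at a time $t_0$ and the same input from $t_0$ on have the same predictions from $t_0$ on.

The *horizon* $T_\nu(\varepsilon,\delta)$ is the supremum of those $T$ for which some model of order $\nu$ has $|x-\tilde x|\le\delta$ on $[0,T]$ in every experiment.

A model may depend arbitrarily on $\varepsilon$ and on time, and it may use derivatives of $u$. The definition covers other choices of slow states, slow-manifold corrections of any order, balanced truncation and learned state-space models. Clearly $T_\nu$ is nondecreasing in $\nu$, and $T_N=\infty$.

*Definition 3 (Decoupled subspace):* Let $G(w,u)$ be a vector field with $G(0,0)=0$ and linearization $(A,B)$. Put $H(\xi,\upsilon)=\frac{d}{ds}G_w(s\xi,s\upsilon)|_{s=0}$, and consider the linear control system

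$$
\dot\xi=A\xi+B\upsilon,\qquad \dot Y=AY-YA+H(\xi,\upsilon). \tag{5}
$$

Let $\mathcal K$ be its controllable subspace, and let $\mathcal Y=\{Y:(0,Y)\in\mathcal K\}$. A real subspace is *decoupled* if it is invariant under $A$ and under every $Y\in\mathcal Y$.

The matrices in $\mathcal Y$ describe how small loops mix the modes. They are computed by linear algebra from the second-order Taylor coefficients of $G$. A constant rescaling of time does not change $\mathcal Y$.

### B. Accuracy Trichotomy Theorem

*Assumption 1 (Regularity and BLM):* The functions $f,g,h$ are smooth, $h(0,0)=0$, and $f,g$ vanish at $(0,0,0,\varepsilon)$. Their first and second derivatives in $(x,z,u)$ at this point are analytic in $\varepsilon$ near $0$. The matrix $g_z(x,h(x,u),u,0)$ is Hurwitz for all $(x,u)$.

*Assumption 2 (Operating point):* The linearization $(A_0,B_0)$ of the ROM at the origin is controllable, and $A_0$ is Hurwitz.

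At $\varepsilon=0$, the Jacobian of $(\varepsilon f,g)$ at the origin has a semisimple zero eigenvalue of multiplicity $n$, and $m$ stable eigenvalues. Fix $\varepsilon_0$ so small that analyticity holds and these two groups stay apart for $|\varepsilon|\le\varepsilon_0$. The spectral projector $\Pi(\varepsilon)$ of the slow group is then analytic, and $\ker\Pi$ is the fast subspace.

*Assumption 3 (Mode coupling):*

(a) The ROM has no decoupled subspace other than $0$ and $\mathbb R^n$.

(b) For at least one $\varepsilon_1\in(0,\varepsilon_0]$, the linearization of (3) is controllable and $\ker\Pi$ contains no nonzero decoupled subspace.

*Remark 1:* Assumption 3 concerns the operating point only. It excludes a cascade structure of the ROM, and fast modes that cannot be excited or that never act on the slow ones at second order. Section III-D gives an eigenvector test and shows that the assumption is generic. Section IV-A shows that the coupling requirement in (b) cannot be dropped.

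**Theorem 1.** Under Assumptions 1–3, the ROM is of exactly one type, and the following statements hold for all sufficiently small $\varepsilon$.

1. If the ROM is contracting, then on every envelope
$$|x-\hat x|+|z-h(\hat x,u)|\le C\varepsilon\qquad\text{for all }t\ge0.$$
2. If the ROM is neutral, then on every envelope the same error is at most $C\varepsilon(1+t)$ for $t\le c/\varepsilon$. In particular, $T_n(\varepsilon,\delta)\ge c/\varepsilon$ for each fixed $\delta>0$.
3. If the ROM is expanding, there are an envelope and a number $\delta_0>0$, both independent of $\varepsilon$, such that for each fixed $\delta\in(0,\delta_0]$,
$$
c\log(1/\varepsilon)\le T_n(\varepsilon,\delta)\le T_{N-1}(\varepsilon,\delta)\le C\log(1/\varepsilon). \tag{6}
$$
For any fixed $r$, the last inequality remains true if the experiments are restricted by a suitable $\varepsilon$-independent bound on the first $r$ derivatives of $u$.

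*Remark 2:* In case 3, the number of states needed for all-time accuracy $\delta_0$ is exactly $N$ for every small $\varepsilon$. On any fixed time interval, $n$ states suffice as $\varepsilon\to0$. The inputs in the lower bound are worst-case inputs, chosen after $\varepsilon$ and the model.

*Remark 3:* The lower bound has three ingredients. A small model must confuse two nearby states of (3). Small loops move their difference into the slow modes, losing only a power of $\varepsilon$. Large loops of the ROM then double the difference repeatedly. The first ingredient is the Borsuk–Ulam argument of [13], [14]. The use of irreducibility in the third is borrowed from the theory of the joint spectral radius [16].

### C. Proof of the Theorem

The first lemma is a differentiable form of Tikhonov's theorem [3, Ch. 11].

**Lemma 1.** (a) On an envelope, every experiment has $|y|\le C\varepsilon$.

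(b) Take a compact family of initial points and $C^1$ inputs whose ROM solutions exist on $[0,T]$, $T>0$. For $x_0$ near these points and $|y_0|$ small, the time-$T$ map of (3) in the coordinates $(x,y)$ is within $C\varepsilon$, in $C^1$, of the map $(x_0,y_0)\mapsto(\hat x(T;x_0),0)$. The neighborhoods do not depend on $\varepsilon$.

*Proof:* With $Q=g_z(x,h,u,0)$,

$$\dot x=f_0(x,u)+O(|y|+\varepsilon),\qquad \varepsilon\dot y=Qy+O(|y|^2+\varepsilon).$$

The matrix $Q$ ranges over a compact set of Hurwitz matrices and has a bounded time derivative. Its quadratic Lyapunov function therefore gives $|y(t)|\le C(\varepsilon+|y_0|e^{-ct/\varepsilon})$. This proves (a), and Gronwall's inequality gives $x-\hat x=O(\varepsilon)$ in (b).

The variational equations are

$$\delta\dot x=\partial_xf_0\,\delta x+O(|y|+\varepsilon)|\delta x|+O(|\delta y|),\qquad
\varepsilon\,\delta\dot y=Q\,\delta y+O(|y|+\varepsilon)(|\delta x|+|\delta y|).$$

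The same Lyapunov function gives $|\delta y(t)|\le C(\varepsilon+e^{-ct/\varepsilon})(|\delta y(0)|+\sup_{s\le t}|\delta x(s)|)$. A second application of Gronwall's inequality finishes the proof. ∎

For $\upsilon\in C_c^\infty(0,1)$, let $(\xi(\upsilon),Y(\upsilon))$ be the state of (5) at time 1, starting from zero. These states fill $\mathcal K$.

**Lemma 2.** Let $G$ be as in Definition 3. Suppose that the vectors $\xi(\upsilon_i)$ form an invertible matrix $\Xi$ with $\|\Xi^{-1}\|\le\beta$, where $\beta\ge1$.

(a) Every $w$ with $|w|\le c\beta^{-2}$ can be steered to $0$, and reached from $0$, in unit time by inputs $\sum\alpha_i\upsilon_i$, with $\alpha$ continuous in $w$ and $|\alpha|\le C\beta|w|$.

(b) If $\xi(\upsilon)=0$ and $|\eta|\le c\beta^{-2}$, there is a loop with input $\eta\upsilon+\sum\alpha_i\upsilon_i$, where $|\alpha|\le C\beta\eta^2$, and with monodromy

$$(I+\eta Y(\upsilon))e^A+O(\beta\eta^2).$$

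The constants depend only on bounds for the test inputs and for $G$ in $C^3$ near the origin.

*Proof:* Let $F(\alpha)$ be the endpoint minus its target. In (a), $F(0)=O(|w|)$ and $DF=\Xi+O(|w|+|\alpha|)$. In (b), $F(0)=O(\eta^2)$ and $DF=\Xi+O(|\eta|+|\alpha|)$. Hence $\alpha\mapsto\alpha-\Xi^{-1}F(\alpha)$ is a contraction of the stated ball. Substituting $(I+\eta Y)e^{tA}$ into the variational equation gives the second equation of (5) at order $\eta$. ∎

**Lemma 3.** The ROM has the following properties.

(a) The set $\mathcal R$ is open. Trajectories with endpoints in a given compact subset of $\mathcal R$ extend to loops by arcs of bounded duration in a fixed compact subset of $\mathcal R\times U$. The extension changes the norm of the transition matrix by a bounded factor.

(b) Every neighborhood $O$ of $(x,u)=(0,0)$ contains finitely many loops, with monodromies $S_i$, such that $\max_i|MS_iv|\ge c\|M\||v|$ for all matrices $M$ and vectors $v$.

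(c) If the ROM is expanding, there are finitely many loops, with smooth inputs vanishing near both ends, whose monodromies satisfy

$$\max_i|M_ie^{A_0}v|\ge4|v|\qquad\text{for all }v. \tag{7}$$

*Proof:* By Lemma 2(a), all points of a ball around $0$ can be reached from $0$ and steered to $0$. If $x$ lies on a loop, the flow maps of the two parts of that loop connect a whole neighborhood of $x$ with this ball, in both directions. Compactness gives (a).

Fix $v\neq0$, and let $\mathcal V$ be the span of its images under loops in $O$. This nonzero subspace is invariant under all such loops. Resting at the origin shows that it is invariant under $A_0$. Lemma 2(b), with $\eta\to0$, shows that it is invariant under $\mathcal Y$. Thus $\mathcal V=\mathbb R^n$ by Assumption 3(a). Compactness of the unit spheres of vectors and matrices gives (b).

If $\mathcal S$ is unbounded, (b) shows that each nonzero vector has an unbounded orbit under $\mathcal S$. Given a loop with monodromy $M$, approximate its input in $L^1$ by a smooth compactly supported one, and close the trajectory by Lemma 2(a). The new monodromy is arbitrarily close to $e^{A_0}M$. Orbits under smooth loops are therefore also unbounded, and compactness of the unit sphere gives (7). ∎

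Concatenating the loops in (7) with unit rests produces exponential growth within a compact set. Hence an expanding ROM is not contracting. By (a), the ROM is expanding whenever some constant input has an equilibrium in $\mathcal R$ with an eigenvalue in the open right half-plane.

**Lemma 4.** Let the ROM be expanding, and fix $r\ge1$. There are an envelope and a constant $L$ such that the following holds for every small $\delta_1>0$ and all sufficiently small $\varepsilon$. For every model of order less than $N$, there are two experiments, bounded in $C^r$ independently of $\varepsilon$, such that:

- they give the same model state at a time $t_0=O(\varepsilon)$, and coincide from $t_0$ on;
- they vanish near a time $T\le C\log(1/\varepsilon)$, at which the two states of (3) satisfy

$$|x|+|y|+|y'|\le C\varepsilon,\qquad \delta_1<|x'-x|\le L\delta_1. \tag{8}$$

*Proof:* **Step 1: Polynomial coupling estimates.** Use the time $\tau=t/(\sigma\varepsilon)$. The vector field becomes $G=\sigma(\varepsilon f,g)$, which is smooth up to $\varepsilon=0$. Choose the constant $\sigma$ so that its Jacobian at the origin satisfies $\|A\|\le1/2$ for $|\varepsilon|\le\varepsilon_0$. Put $E=e^A$. Then $A=\log E$ is a convergent power series in $E-I$, so $A$ and $E$ have the same invariant subspaces.

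For a fixed test input, $\xi(\upsilon)$ and $Y(\upsilon)$ are analytic in $\varepsilon$. Choose $\upsilon_1,\dots,\upsilon_N$ with $\det\Xi\ne0$ at $\varepsilon_1$. Choose finitely many $\upsilon'_j$ such that, at $\varepsilon_1$, $\xi(\upsilon'_j)=0$ and the matrices $Y(\upsilon'_j)$ span $\mathcal Y$. The inputs

$$(\det\Xi)\,\upsilon'_j-\sum_i\big(\operatorname{adj}(\Xi)\,\xi(\upsilon'_j)\big)_i\,\upsilon_i$$

have $\xi=0$ for every $\varepsilon$. Their matrices $Y_j(\varepsilon)$ are analytic, and they span $\mathcal Y$ at $\varepsilon_1$.

Let $W$ range over all products of $E$ and the $Y_jE$, including the empty product. At $\varepsilon_1$, the space $\bigcap_W\ker(\Pi W)$ is decoupled and lies in $\ker\Pi$. It is therefore zero. Finitely many products, of length at most $k_0$, already give a zero intersection. For these products, the analytic function $\det\sum_W(\Pi W)^T\Pi W$ is not identically zero. Both it and $\det\Xi$ vanish to at most finite order at $\varepsilon=0$. Hence, for some $\kappa\ge1$ and all small $\varepsilon$,

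$$\|\Xi^{-1}\|\le\varepsilon^{-\kappa},\qquad \max_W|\Pi Wv|\ge2\varepsilon^\kappa|v|\quad\text{for all }v. \tag{9}$$

Apply Lemma 2(b) with $\eta=\varepsilon^{3\kappa+r+1}$. It gives exact loops of (3), with monodromies $E_j$ satisfying

$$(E_j-E)/\eta=Y_jE+O(\varepsilon^{2\kappa}).$$

Replacing each $Y_jE$ by this quotient preserves the second bound in (9), with $\varepsilon^\kappa$ in place of $2\varepsilon^\kappa$. Each resulting product expands into at most $2^{k_0}$ products of $E$ and the $E_j$, with coefficients of size at most $\eta^{-k_0}$. Consequently there is a $\kappa'$ such that, for every $v$, some concatenation of at most $k_0$ of these loops and rests has a monodromy $M$ with

$$|\Pi Mv|\ge\varepsilon^{\kappa'}|v|. \tag{10}$$

**Step 2: Two states that the model confuses.** Put $\rho=\varepsilon^{3\kappa+\kappa'+r+2}$, and apply the inputs $\sum\alpha_i\upsilon_i$ with $|\alpha|=\rho$. The model state at $t_0=\sigma\varepsilon$ is a continuous map from an $(N-1)$-sphere into $\mathbb R^{N-1}$. By the Borsuk–Ulam theorem, it has the same value at some pair $\pm\alpha$. The corresponding states of (3) are $\pm\Xi\alpha+O(\rho^2)$. By (9), their distance lies between $\varepsilon^\kappa\rho$ and $C\rho$. From now on both experiments receive the same input.

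**Step 3: Transfer to the slow modes.** Steer the first state exactly to $0$ by Lemma 2(a). Over bounded intervals of $\tau$, the flow maps and their inverses are uniformly bounded in $C^2$. The second state thus arrives at a point $v_1$ with $c\varepsilon^\kappa\rho\le|v_1|\le C\rho$.

Apply the concatenation given by (10) for $v_1$. The first state returns to $0$, and the second arrives at $v_2=Mv_1+O(|v_1|^2)$. Hence $|v_2|$ is comparable to $|v_1|$, and $|\Pi v_2|\ge c\varepsilon^{\kappa'}|v_2|$. All inputs so far have size $O(\varepsilon^{r+1})$ in $C^r$ with respect to $\tau$, and therefore size $O(\varepsilon)$ in $C^r$ with respect to $t$.

Next apply $u=0$ for one unit of the time $t$, and let $\tilde A=A/(\sigma\varepsilon)$. The matrix $\tilde A\Pi$ is bounded, because $A\Pi$ is analytic and vanishes at $\varepsilon=0$. Also, $\|e^{t\tilde A}(I-\Pi)\|\le Ce^{-ct/\varepsilon}$. The nonlinear terms are $O(|w|^2/\varepsilon)$, and $|v_2|=o(\varepsilon)$. By variation of constants, the second state arrives at

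$$e^{\tilde A}\Pi v_2+O\big((e^{-c/\varepsilon}+\rho/\varepsilon)|v_2|\big).$$

The first term has norm at least $c\varepsilon^{\kappa'}|v_2|$, so the second is negligible relative to it. The first term lies in the range of $\Pi(\varepsilon)$, which tends to $\{(x,h_x(0,0)x)\}$. Therefore, in the coordinates $(x,y)$, the difference $(d_x,d_y)$ of the two states satisfies

$$|d_y|\le|d_x|,\qquad \varepsilon^{C}\le|d_x|\le C\rho.$$

**Step 4: Amplification.** Suppose that the first state is $O(\varepsilon)$ and that $|d_y|\le|d_x|\le\delta_1$. Choose $i$ in (7) for $v=d_x$. Apply the input that steers the ROM from the first slow state to $0$ in unit time, followed by the input of loop $i$.

Under this input the first ROM trajectory ends exactly at $0$. By Lemma 1(b), the new states satisfy $|x|+|y|+|y'|\le C\varepsilon$. The constant is the same at every repetition, since it is uniform over a fixed neighborhood of initial states. The $C^1$ estimate in that lemma shows that the new difference is

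$$(M_ie^{A_0}d_x,\,0)+O(\varepsilon+\delta_1)|d_x|.$$

For small $\delta_1$ and $\varepsilon$, the inequality $|d_y|\le|d_x|$ is preserved, and $|d_x|$ is multiplied by a factor between $2$ and a constant $L$. After $O(\log(1/\varepsilon))$ repetitions, (8) holds. Both trajectories stay in a fixed compact neighborhood of the finitely many loops, and the inputs are uniformly bounded in $C^r$. This defines the envelope. ∎

*Proof of Theorem 1:* We first estimate the error of the ROM. By Lemma 1(a), an experiment satisfies $\dot x=f_0(x,u)+O(\varepsilon)$. Let $\phi(t,s,\cdot)$ be the ROM flow under the same input. Differentiating $\phi(t,s,x(s))$ in $s$ gives Alekseev's variation-of-constants estimate

$$|x(t)-\phi(t,s,x(s))|\le C\varepsilon\int_s^t\|\partial_x\phi(t,s',x(s'))\|\,ds'. \tag{11}$$

Choose $\rho_0>0$ so that the closed $\rho_0$-enlargement of $Z$ in $x$ lies in $\mathcal R\times U$. Consider times $t$ up to the first at which the left side of (11) reaches $\rho_0$ for some $s\le t$. Until then, all ROM trajectories in (11) stay in the enlargement. The right side is thus at most

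- $C\varepsilon$ in the contracting case;
- $C\varepsilon t$ in the neutral case, by Lemma 3(a) and the boundedness of $\mathcal S$;
- $C\varepsilon e^{Ct}$ in every case.

That first time is therefore infinite, at least $c/\varepsilon$, or at least $c\log(1/\varepsilon)$, respectively. Taking $s=0$ and using $|y|\le C\varepsilon$ proves cases 1 and 2 and the first inequality in (6).

Finally, a model of order less than $N$ makes the same prediction at time $T$ in the two experiments of Lemma 4. By (8), one of its two errors exceeds $\delta_0:=\delta_1/2$. This proves the last inequality in (6). ∎

### D. Assessment of the Borderline Case and the Coupling Condition

The neutral case lies on the boundary of the expanding one.

**Theorem 2.** Let Assumptions 1–3 hold. If the ROM is not contracting, there are smooth functions $\psi(x,u)$ of arbitrarily small $C^1$ norm, supported in a fixed compact set not containing $(0,0)$, such that replacing $f$ by $f+\psi$ makes the ROM expanding. An expanding ROM remains expanding under all sufficiently $C^1$-small changes supported in a given such set. These changes preserve Assumptions 1–3.

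*Proof:* Choose balls $O$ and $O'$ around $(0,0)$, with $\overline O\subset O'$, such that variational vectors decay exponentially in a fixed norm while $(x,u)\in O'$. Suppose that $\psi$ vanishes on $O$. By Lemma 3(b), a single loop of $f_0+\psi$ with a sufficiently large monodromy allows every vector to be doubled, and so makes the ROM expanding. Such a loop persists under small changes, after being closed by Lemma 2(a). This proves the second assertion. The third holds because $g$, and $f$ near the operating point, are unchanged.

If the ROM is not contracting, some compact set contains trajectories of every duration $T$ with $\|\Phi\|>1/2$. By Lemma 3(a), they extend to loops with $\|M\|\ge c$ in a fixed compact set. We alter the input of such a loop by an arbitrarily small amount in $L^1$.

First replace it by a step function whose steps are short and have distinct values of $u_1$. Treat the steps in time order. If $\dot x=0$ at the start of a step, then $x$ is constant there, and we leave that step alone. Otherwise add to $u_1$ a sawtooth of slope 1 with very short teeth. On a short step, $\dot x$ keeps a positive inner product with its initial value, and this persists when the teeth are short enough. Thus $x(t)$ is injective on the step. Short teeth also keep the $u_1$-ranges of different steps apart.

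Close the trajectory within $O$ by Lemma 2(a). The new loop still has $\|M\|\ge c$. Because of the decay inside $O'$, it spends a time at least $cT$ outside $O'$ when $T$ is large.

Take a tooth that meets the complement of $O'$. Being short, it avoids $\overline O$. Along it, $x=\chi(u_1)$ with $|\chi'|\le C$, and $u'=(u_2,\dots,u_p)$ equals a constant $\bar u'$. Assign to this tooth the term

$$\eta\,b(u_1)\,\omega\!\left(\frac{(x-\chi(u_1),\;u'-\bar u')}{s}\right)(x-\chi(u_1)).$$

Here $\omega$ is a fixed bump function equal to 1 near zero. The cutoff $b$ takes values in $[0,1]$, is supported inside the tooth, and equals 1 on its middle half. To a stationary step $(\bar x,\bar u)$ outside $O'$, assign $\eta(x-\bar x)$ times a bump of radius $s$ around $(\bar x,\bar u)$.

For small $s$, these terms have disjoint supports and $C^1$ norms at most $C\eta$. Each support avoids $O$ and the other teeth and steps. Their sum $\psi$ vanishes along the loop, so the loop survives. Along it, $\partial_x\psi$ is a nonnegative multiple of $I$, and equals $\eta I$ for a time at least $cT/2$. The monodromy is therefore multiplied by at least $e^{\eta cT/2}$. For any $\eta>0$, a large $T$ finishes the proof. ∎

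Assumption 3 can be checked with eigenvectors.

**Lemma 5.** Let $(A,B)$ be controllable and let $\mathcal V$ be decoupled. Suppose that $Av=\lambda v$ with $v$ in the complexification of $\mathcal V$, and that $\ell A=\lambda'\ell$ with $\ell\mathcal V=0$. Then

$$\ell H(\xi,\upsilon)v=0\qquad\text{whenever}\qquad A\xi+B\upsilon=(\lambda'-\lambda)\xi. \tag{12}$$

*Proof:* We have $\ell Yv=0$ for $Y\in\mathcal Y$, and $\mathcal K$ projects onto the $\xi$-space. Hence $\ell Yv=\Lambda(\xi)$ on $\mathcal K$ for a linear functional $\Lambda$. Invariance of $\mathcal K$ under (5) gives

$$(\lambda'-\lambda)\Lambda(\xi)+\ell H(\xi,\upsilon)v=\Lambda(A\xi+B\upsilon)$$

for all real $\xi,\upsilon$, and by linearity for complex ones. This implies (12). ∎

Slow left eigenvectors vanish on $\ker\Pi$. Given controllability, Assumption 3(b) therefore holds if each fast eigenvector violates (12) with some slow left eigenvector.

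*Remark 4:* Suppose that the linearizations of the ROM and of (3), at some small $\varepsilon_1$, are controllable. Suppose also that each has simple eigenvalues, none equal to a difference of two of them. Add $u_1Dw$ to $f$, where $D$ is an $n\times N$ matrix. This changes neither $h$ nor the linearizations. With $\upsilon$ the first unit vector, each expression in (12) needed for (a) or (b) becomes a nonconstant affine function of $D$. Hence Assumption 3 holds for almost every $D$.

## IV. Case Study

### A. Two Second-Order Systems

Consider, with $U=\mathbb R$,

$$\dot x=-x+z(2+\sin x),\qquad \varepsilon\dot z=-z+u. \tag{13}$$

The ROM $\dot x=-x+u(2+\sin x)$ is ISS. The unforced ROM and the BLM are globally exponentially stable. The hypotheses of [10, Theorem 1] thus hold, with the growth bounds read on compact sets, as the MG model of [10] itself requires.

Take $u\equiv\pi$, $x(0)=2\pi$ and $z(0)=\pi+1$. The ROM remains at $2\pi$, while the error $d=x-2\pi$ satisfies

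$$\dot d=-d+\pi\sin d+e^{-t/\varepsilon}(2+\sin d).$$

Since $\pi\sin d>d$ on $(0,2]$, the error eventually exceeds 2 for every $\varepsilon>0$. This contradicts the accuracy assertion of [10]. The proof there applies a Lyapunov inequality for the unforced ROM to nonzero inputs. The practical stability result of [5] is unaffected.

No other first-order model repairs the failure. Here $\mathcal R=\mathbb R$, and the equilibrium above is unstable, so the ROM is expanding. Assumption 3(a) is automatic for $n=1$, and the linearization of (13) is controllable. In (12), take

$$v=\Big(\frac{-2\varepsilon}{1-\varepsilon},1\Big)^T,\quad \ell=\Big(1,\frac{2\varepsilon}{1-\varepsilon}\Big),\quad \xi=(2\varepsilon,1)^T,\quad \upsilon=2-\varepsilon.$$

Then $\ell H(\xi,\upsilon)v=-2\varepsilon^2/(1-\varepsilon)\ne0$, so (6) applies.

By contrast, consider $\dot x=-\sin(x+\varepsilon z)+z$, $\varepsilon\dot z=-z+u$. Its ROM is expanding and its linearization is controllable for $\varepsilon<1$. However, $x+\varepsilon z$ satisfies the ROM exactly, so the error is $O(\varepsilon)$ for all time. A coupling hypothesis is therefore necessary.

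### B. Pole Slips in Droop-Controlled MGs

For the MG (1), $N$ equals $n$ plus twice the number of lines. We take $U=\mathbb R^n$, treat angles as real numbers, and start at the operating point.

**Theorem 3.** Under the network conditions of Section II, the MG satisfies Assumptions 1–3, and its ROM is expanding. Moreover, fix $q\in\mathbb Z^n$ and $r\ge1$. There is an envelope such that, for all small $\varepsilon$ and every model of order less than $N$, two commands exist with these properties:

- both are bounded in $C^r$ independently of $\varepsilon$ and the model, and vanish after time $C\log(1/\varepsilon)$;
- the model makes identical predictions for them after a time $O(\varepsilon)$;
- the true angles converge to $\theta^\circ$ under the first, and to $\theta^\circ+2\pi q$ under the second.

*Proof:* Let $e_k$ denote the unit vectors, with $e_0=0$, and let $\mathbf 1=\sum e_k$.

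**Step 1: Type of the ROM.** The matrix $g_z$ has diagonal blocks $-(R_l/X_l)I-J$. Its eigenvalues $-R_l/X_l\pm\mathrm j$ are stable and simple, so Assumption 1 holds. Since $B_0=\Gamma$ is invertible, the ROM is controllable and $\mathcal R=\mathbb R^n$.

The off-diagonal entries of $A_0$ are positive along lines and zero elsewhere. Its row sums vanish, except for the first, which is negative. By the Perron–Frobenius theorem, $A_0$ has a simple dominant eigenvalue with a positive left eigenvector $\ell^0$. This eigenvalue is negative, since $\ell^0A_0\mathbf 1<0$. This gives Assumption 2.

The point $\theta^\circ+\pi\mathbf 1$ is an equilibrium for a suitable constant input. There the tie-line term changes sign, and the same argument gives a positive eigenvalue. The ROM is therefore expanding.

**Step 2: Coupling of the slow modes.** For (2), $H$ does not depend on $\upsilon$. Hence $\mathcal K$ contains every $(\xi,0)$, and consequently every $(0,H(\xi))$. With $\xi_0=v_0=0$,

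$$(H(\xi)v)_k=-\sum_{l=\{k,k'\}}c_{kk'}(\xi_k-\xi_{k'})(v_k-v_{k'}),\qquad c_{kk'}=\gamma_ka_l\cos(\theta^\circ_{kk'}+\varphi_l)>0.$$

Write $E_{kk'}=e_ke_{k'}^T$. Then $H(\mathbf 1)=-c_{10}E_{11}$, and for adjacent inverters,

$$E_{kk}H(e_{k'})=c_{kk'}(E_{kk}-E_{kk'}),\qquad H(e_{k'})E_{kk}=c_{kk'}E_{kk}+c_{k'k}E_{k'k}.$$

If the algebra generated by $\mathcal Y$ contains $E_{kk}$, it thus contains $E_{kk'}$, $E_{k'k}$ and $E_{k'k'}$. By connectedness it contains all matrices. This proves Assumption 3(a).

**Step 3: Coupling of the fast modes.** A left eigenvector of the full linearization that annihilates $B$ has zero angle part. Its current part is then a left eigenvector of $g_z$ that annihilates $g_x$. Every left eigenvector of $g_z$ is a multiple of $(1,\pm\mathrm j)$ on a single line. It cannot annihilate the nonzero real vector $J\mathsf v_k$ at an inverter end of that line. The Hautus test gives controllability.

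For small $\varepsilon$, each fast eigenvector has the form $v=(O(\varepsilon),\,v_l+O(\varepsilon))$, where $v_l=(1,\pm\mathrm j)^T$ is supported on a line $l$. The Perron mode gives a slow left eigenvector $\ell=(\ell^0+O(\varepsilon),\,O(\varepsilon))$. Let $s=\lambda'-\lambda$ be the slow eigenvalue minus the fast one. Then $\varepsilon s$ tends to a point of the open right half-plane.

Choose an inverter end $k$ of $l$, and put $\xi=(e_k,(\varepsilon sI-g_z)^{-1}g_xe_k)$. This vector is bounded. Since $\Gamma$ is invertible, some $\upsilon$ satisfies $A\xi+B\upsilon=s\xi$. The current rows of $H(\xi,\upsilon)v$ are $O(1)$, because the angle part of $v$ is $O(\varepsilon)$. The angle rows then give

$$\ell H(\xi,\upsilon)v=-\ell^0_k\,\gamma_k\,b_{kl}\,(J\mathsf v_k)^Tv_l+O(\varepsilon)\ne0.$$

Lemma 5 proves Assumption 3(b).

**Step 4: Control of the difference.** Apply one input to two copies of (2), with states $\theta$ and $\theta+d$. The input can impose any smooth path $\theta(t)$, and

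$$\dot d=D_\theta(d):=-\Gamma\big(P(\theta+d)-P(\theta)\big).$$

We claim that every $d\notin2\pi\mathbb Z^n$ can be steered arbitrarily close to any point of $\mathbb R^n$.

The fields $D_\theta$ span a finite-dimensional space $\mathcal D$, and their average over $\theta\in[0,2\pi]^n$ is zero. Zero is thus interior to their convex hull in $\mathcal D$. Rapid switching of $\theta$ therefore approximates the flow of any field in $\mathcal D$, in either direction, up to a rescaling of time. The switching path can be approximated in $L^1$ by a smooth path equal to $\theta^\circ$ near both ends, and the corresponding input vanishes near both ends. It remains to show that the orbit of $d$ under the flows of $\mathcal D$ is dense.

Put $d_0=0$, and call a line $l=\{k,k'\}$ *active* if $d_k-d_{k'}\notin2\pi\mathbb Z$. The Fourier coefficient of $D_\theta$ at $e^{\mathrm j\theta_{kk'}}$ is

$$\tfrac12a_l\big(e^{\mathrm j(d_k-d_{k'})}-1\big)\big(\gamma_ke^{\mathrm j\varphi_l}e_k+\gamma_{k'}e^{-\mathrm j\varphi_l}e_{k'}\big).$$

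Its real and imaginary parts belong to $\mathcal D$. Where $l$ is active, their values span $e_k$ and $e_{k'}$, since $\sin2\varphi_l\neq0$.

At $d\notin2\pi\mathbb Z^n$ some line is active. If some line is inactive, connectedness provides an active and an inactive line with a common bus $k$. This bus is an inverter, since bus 0 has only one line. A field of $\mathcal D$ with value $e_k$ at $d$ activates the inactive line after a short time and keeps the active ones active. The orbit thus meets a *chamber*, meaning a component of the set where all lines are active.

On a chamber the fields span $\mathbb R^n$, so each chamber lies in one orbit. At a point where exactly one line is inactive, another line is active because $n\ge2$. The same construction then gives a field transverse to the wall. Adjacent chambers therefore lie in the same orbit. The walls form a locally finite hyperplane arrangement, so the orbit contains all chambers. This proves the claim.

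**Step 5: Completion.** Apply Lemma 4 with $L\delta_1<2\pi$. The angle difference then lies in the compact set $\{\delta_1\le|d|\le L\delta_1\}$, which avoids $2\pi\mathbb Z^n$. By Step 4 and compactness, finitely many smooth inputs suffice to take every such ROM pair $(\theta^\circ,\theta^\circ+d)$ into a prescribed neighborhood of $(\theta^\circ,\theta^\circ+2\pi q)$. By (8) and Lemma 1(b), the same inputs do this for (1) when $\varepsilon$ is small.

Finally, set $u=0$. For a large fixed $T$, Lemma 1(b) shows that the time-$T$ map is a contraction on a ball around the operating point whose radius does not depend on $\varepsilon$. By periodicity, the same holds at $\theta^\circ+2\pi q$. Taking the prescribed neighborhood inside these balls gives the two limits. ∎

## V. Conclusion

Under Assumptions 1–3, the type of the ROM governs the long-time accuracy of order reduction. A contracting ROM is accurate for all time, and a neutral one for a time of order at least $1/\varepsilon$. If the ROM is expanding, every lower-order model fails within logarithmic time, so neither a new selection of slow states nor a higher-order correction restores all-time accuracy. The droop-controlled MGs of Section II are expanding, and all their states are needed to count pole slips.

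The lower bounds are worst-case and asymptotic. The commands in Theorem 3 may exceed physical ratings, and no claim is made about typical commands. For a restricted command set $U$, Theorem 1 applies with the type of the ROM computed for that set. Assumption 3 has not been checked here for the inverter model with inner loops used in [10].
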